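# The Optimal Competitive Ratio of Multi-user Bandits against a Non-oblivious Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncoordinated spectrum access is studied as a multi-armed bandit (MAB) with $K$ users and $M$ channels, where $K$ may exceed $M$. Rewards are user-dependent and are chosen by an adversary that sees past transmissions. They may be non-zero under collisions of up to $\beta$ users. Sub-linear regret is impossible in this setting, so the question is what fraction of the best fixed assignment's reward can be secured. When collisions give zero reward, the answer is shown to be exactly $(1-1/K)^{K-1}$. For general $\beta$, the largest fraction achievable in systems of every size is shown to be exactly $\min\{1/e,\rho_\beta\}$, where $\rho_\beta=(1-\rho_\beta)^\beta$. This equals $1/e$ for $\beta\le2$ and decays as $(\ln\beta)/\beta$. The limits hold even if the users observe the entire past. They are attained, up to $\tilde O(T^{2/3})$ over a horizon $T$, by identical users who do not know $K$ and observe only their own rewards and collisions. These results allow a user to stay silent. If every user must always transmit, the fraction is $(1-1/M)^{K-1}$ up to a factor depending only on $\beta$.

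## I. Introduction

Radios that share spectrum without a controller must avoid both poor channels and one another. Against an interferer that listens and reacts, these goals conflict. A predictable schedule can be jammed, while independent random choices cause collisions. We determine the cost of this conflict.

Bande and Veeravalli [1] studied two multi-user MAB models of spectrum access. Their stochastic model allows more users than channels, and the reward decreases with the number of users on a channel until it vanishes beyond $\beta$ users. Their adversarial model has user-dependent rewards, but requires $K\le M$ and zero reward on collision. For the latter they state a regret bound of $O(T^{3/4})$. They close by asking about user-dependent rewards, stochastic or adversarial, with more users than channels. The stochastic version was treated in [2].

Later work on adversarial rewards has concentrated on an oblivious adversary and rewards common to all users (see the survey [3]). The regret was reduced to $\tilde O(T^{2/3})$ in [4], to $\tilde O(\sqrt T)$ for two users in [5], and to $\tilde O(\sqrt T)$ for any number of users without collision information in [6]. The result closest to ours is that of Bubeck, Li, Peres and Sellke [5]: a non-oblivious adversary can force regret $T/32$ on two users sharing three channels. Thus no sub-linear bound, including that of [1], extends to such adversaries. We know of no earlier work that determines what remains achievable against them with user-dependent rewards.

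We combine the two models of [1] and answer this question. The *competitive ratio* is the largest fraction of the best fixed assignment's reward that the users can guarantee. For $\beta=1$, we show that it is $(1-1/K)^{K-1}$ for all $K$ and $M$. For general $\beta$, both its infimum over $K,M$ and its limit as $K,M\to\infty$ equal
$$\alpha_\beta=\min\{1/e,\rho_\beta\},\qquad\text{where }\rho_\beta\in(0,1)\text{ solves }\rho=(1-\rho)^\beta. \tag{1}$$

| $\beta$ | 1 | 2 | 3 | 4 | 5 | 10 | large |
|---|---|---|---|---|---|---|---|
| $\alpha_\beta$ | 0.368 | 0.368 | 0.318 | 0.276 | 0.245 | 0.165 | $\sim(\ln\beta)/\beta$ |

In large systems, rewarding collisions of two users therefore leaves the ratio unchanged, while rewarding collisions of three lowers it. For $\beta\le2$ and $K\le M$, we also show that the minimax regret per time unit is $(1-1/e)K-O(\sqrt K)$.

The main step replaces an arbitrary correlated schedule by independent transmissions. The replacement must preserve a fraction $\alpha_\beta$ of every user's service on every channel, at every level of interference simultaneously. We obtain it from a fixed-point argument and a sharp inequality for independent Bernoulli variables.

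Several ingredients come from earlier work. The constant $(1-1/K)^{K-1}$ is the classical symmetric throughput of the collision channel [7]. The loss from uncorrelated play has been studied in one-shot team games [8], [9]. Passing from a one-shot condition to a repeated game follows Blackwell [10], and regret against a fraction of the benchmark appears in [11]. Our algorithm uses Exp3 [12], play in blocks [1], [4], musical chairs [13] and signaling by collisions [14]. A factor $1/e$ also arises in [15], for the different problem of computing an offline allocation of intermittently active users.

## II. System Model and Notation

There are $K\ge2$ users and $M\ge1$ channels, and the users share a clock. At time $t$, user $k$ takes an action $a^k_t\in\{0,1,\dots,M\}$, where $0$ denotes silence. An *assignment* is an element $a$ of $\mathcal A=\{0,\dots,M\}^K$. We write $f_a(m)$ for the number of users that $a$ puts on channel $m$, and $f_t=f_{a_t}$. The model of [1] has no silent action, and that case is treated in Section IV.

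### A. Rewards and policies

Before time $t$, the adversary chooses a table of rewards $g^k_t(m,n)\in[0,1]$. The entries are non-increasing in $n$ and equal zero for $n>\beta$. The table may be any function of $a_1,\dots,a_{t-1}$. A user $k$ on channel $m$ receives and observes $g^k_t(m,f_t(m))$, and also observes whether $f_t(m)>1$. A silent user receives and observes nothing. Let $G_t(a)$ be the total reward of assignment $a$ under the table at time $t$.

The users have independent private sources of randomness. The adversary knows their policies but not their random bits. Our algorithm uses $M$, $\beta$, $T$ and an upper bound $\bar K\ge K$. Under the restriction $K\le\beta M$ of [1], one may take $\bar K=\beta M$.

### B. Performance

Let
$$W(T)=\mathbb E\sum_{t=1}^TG_t(a_t),\qquad W^*(T)=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^TG_t(a).$$
The pseudo-regret is $W^*(T)-W(T)$. A fraction $\alpha$ is *achievable* if some policies give $W(T)\ge\alpha W^*(T)-o(T)$ uniformly over adversaries. The competitive ratio $\alpha^*(K,M,\beta)$ is the supremum of the achievable fractions.

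### C. Covers

Let $I=[K]\times[M]\times[\min\{\beta,K\}]$. For a distribution $w$ on $\mathcal A$, a product distribution $p$ on $\mathcal A$ and $(k,m,n)\in I$, define
$$y_w(k,m,n)=\Pr_{a\sim w}\big(a^k=m,\ f_a(m)=n\big),\qquad s_p(k,m,n)=\Pr_{a\sim p}\big(a^k=m,\ f_a(m)\le n\big).$$
We write $p_{km}$ for the probability that user $k$ chooses channel $m$ under $p$. We call $p$ an *$\alpha$-cover* of $w$ if
$$\sum_n\frac{y_w(k,m,n)}{s_p(k,m,n)}\le\frac1\alpha\qquad\text{for all }k,m. \tag{2}$$
Terms with zero numerator are omitted, and the other terms must have positive denominators.

## III. Users That May Stay Silent

We first give an algorithm that achieves $\alpha$ whenever $\alpha$-covers exist. We then construct the covers and the matching adversaries.

### A. Algorithm

Suppose that every distribution on $\mathcal A$ has an $\alpha$-cover, where $0<\alpha\le1$. Fix a rule for selecting the cover, common to all users.

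*Labeling* lasts $\lceil\log_2(\bar KT)\rceil$ frames of $2\bar K$ slots. Each user transmits on channel 1 in one slot per frame and is otherwise silent. An unlabeled user picks the slot uniformly at random, and adopts it as a label if there is no collision. A labeled user always uses its own slot.

A *broadcast* has one slot for each ordered pair $(i,j)$ of distinct possible labels. In that slot the holder of $j$ transmits on channel 1, and the holder of $i$ transmits there if its bit is 1. All other users are silent.

Let $w_0$ be the following distribution on $\mathcal A$. Draw $(k,m,n)$ uniformly from $I$, put user $k$ and the first $n-1$ other users on channel $m$, and keep the rest silent. Then $y_{w_0}\ge1/|I|$ on $I$.

**Algorithm 1**

1. Run labeling. Every user then broadcasts the bit 1, which reveals $K$ and orders the users.
2. Set $B=\lceil T^{1/3}\rceil$, $\gamma=T^{-1/3}$ and $\eta=\alpha\gamma/(K|I|)$.
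3. For blocks $j=1,2,\dots$:
   - Set $q_j(a)\propto\exp\big(\eta\sum_{i<j}\hat G_i(a)\big)$ and $w_j=(1-\gamma)q_j+\gamma w_0$. Let $p_j$ be the $\alpha$-cover of $w_j$.
   - For $B$ *data slots*, each user draws fresh actions from its marginal of $p_j$.
   - User 1 then draws one of these slots, $\tau$, uniformly at random and broadcasts it.
   - Each user $k$ broadcasts $a^k_\tau$ and a random bit $b^k$ whose mean is its reward at time $\tau$.
   - All users compute
$$\hat g_j(k,m,n)=\frac{b^k\,\mathbf 1\{a^k_\tau=m,\ f_\tau(m)\le n\}}{s_{p_j}(k,m,n)},\qquad \hat G_j(a)=\sum_{k:\ a^k\ne0,\ f_a(a^k)\le\beta}\hat g_j\big(k,a^k,f_a(a^k)\big).$$

The slot $\tau$ is drawn after the block has been played, so the adversary cannot treat it differently from the other slots.

### B. Analysis

#### 1) Learning

**Theorem 1.** If every distribution on $\mathcal A$ has an $\alpha$-cover, then against every adversary Algorithm 1 satisfies
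$$W(T)\ge\alpha W^*(T)-O\big(\bar K^3M\beta\,T^{2/3}\ln(MT)\big).$$

*Proof.* Adopted labels are distinct. In each frame an unlabeled user fails with probability at most $(K-1)/(2\bar K)<1/2$. Labeling therefore fails with probability at most $1/T$, which costs at most $K$ in expectation. We condition on a successful labeling. Every broadcast then delivers one bit from each user to every other user, so all users compute the same $p_j$.

By (2), $s_{p_j}\ge\alpha y_{w_j}\ge\alpha\gamma/|I|$, and hence $0\le\eta\hat G_j\le1$. Applying $e^x\le1+x+x^2$ to the normalizing constants of the $q_j$, as in [12], gives for every $a$
$$\sum_j\hat G_j(a)\le\frac{K\ln(M+1)}\eta+\sum_j\sum_{a'}q_j(a')\big(\hat G_j(a')+\eta\hat G_j(a')^2\big). \tag{3}$$
Here $j$ ranges over the complete blocks. Let $D_j$ be the set of data slots of block $j$. Given the past at a time $t\in D_j$, the table is fixed and $a_t\sim p_j$.

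On the event $\{a^k_t=m,\ f_t(m)\le n\}$, user $k$ receives at least $g^k_t(m,n)$. Since $\tau$ is independent of the play in the block,
$$B\,\mathbb E\,\hat G_j(a)\ge\mathbb E\sum_{t\in D_j}G_t(a).$$
Next, (2) gives
$$\sum_{a'}w_j(a')\hat G_j(a')=\sum_Iy_{w_j}\hat g_j\le\frac1\alpha\sum_kb^k,\qquad\text{where}\quad B\,\mathbb E\sum_kb^k=\mathbb E\sum_{t\in D_j}G_t(a_t).$$
Finally, given the past at the start of the block, $\hat g_j^2$ has mean at most $1/s_{p_j}$. By Cauchy–Schwarz and (2),
$$\mathbb E\sum_{a'}w_j(a')\hat G_j(a')^2\le K\,\mathbb E\sum_Iy_{w_j}\hat g_j^2\le\frac{K^2M}\alpha.$$

Multiply (3) by $\alpha(1-\gamma)B$, use $(1-\gamma)q_j\le w_j$, and take expectations. With $D=\bigcup_jD_j$, we obtain
$$\alpha\,\mathbb E\sum_{t\in D}G_t(a)-\mathbb E\sum_{t\in D}G_t(a_t)\le\gamma KT+\frac{BK^2|I|\ln(M+1)}\gamma+\eta K^2MT.$$
Since $KM\le|I|\le KM\beta$, the right side has the stated order. There are $O(\bar K^2T^{2/3}\ln(MT))$ slots outside $D$, and each costs at most $K$. ∎

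#### 2) Covers with zero reward on collision

We construct covers one channel at a time. The pieces fit together provided that no user transmits on a channel more often under $p$ than under $w$.

**Lemma 1.** If $\beta=1$, every $w$ has a $(1-1/K)^{K-1}$-cover.

*Proof.* Fix a channel $m$. Let $x_k=y_w(k,m,1)$ and $x_{\min}=\min_kx_k$, and note that $\sum_kx_k\le1$. Set
$$z_k=\frac{x_k}{1-x_{\min}},\qquad p_{km}=\frac{z_k}{1+z_k}=\frac{x_k}{1-x_{\min}+x_k}. \tag{4}$$
Then $p_{km}\le x_k$, so $\sum_mp_{km}\le1$. User $k$ is silent with the remaining probability.

We have $s_p(k,m,1)=z_k/\prod_j(1+z_j)$. One user attaining $x_{\min}$ contributes the factor $1/(1-x_{\min})$ to this product. The other $z_j$ sum to at most 1, so by the AM–GM inequality they contribute at most $(K/(K-1))^{K-1}$. Hence $s_p(k,m,1)\ge(1-1/K)^{K-1}x_k$. ∎

#### 3) Covers with non-zero rewards on collision

Suppose that the users transmit on one channel independently, with probabilities $p_1,\dots,p_K$. Let $Q_k(n)$ be the probability that fewer than $n$ users other than $k$ transmit. The following inequality is proved in the appendix.

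**Lemma 2.** If $\prod_k(1-p_k)=\alpha_\beta$, there are positive weights $c_1,\dots,c_K$ such that every $S\subseteq[K]$ with $1\le|S|\le\beta$ satisfies
$$\sum_{k\in S}\frac{\alpha_\beta\,c_k}{Q_k(|S|)}\le\sum_{j=1}^Kc_jp_j.$$

**Lemma 3.** For all $K$, $M$ and $\beta$, every $w$ has an $\alpha_\beta$-cover.

*Proof.* Fix a channel $m$, and let $x_k=\sum_ny_w(k,m,n)$. The set
$$\mathcal P=\Big\{p\in[0,1]^K:\ \prod_k(1-p_k)\ge\alpha_\beta\Big\}$$
is compact. It is also convex, because $-\ln(1-x)$ is convex. Define the continuous map
$$\Phi_k(p)=\alpha_\beta\sum_n\frac{y_w(k,m,n)}{Q_k(n)},\qquad p\in\mathcal P.$$
On $\mathcal P$ we have $Q_k(n)\ge\prod_{j\ne k}(1-p_j)\ge\alpha_\beta$, so $\Phi_k(p)\le x_k\le1$.

For $v\in[0,1]^K$, let $\lambda(v)$ be the largest $\lambda\in[0,1]$ with $\lambda v\in\mathcal P$. This function is continuous, since $\prod_k(1-\lambda v_k)$ is jointly continuous and, for $v\ne0$, strictly decreasing in $\lambda$. By Brouwer's theorem, some $p\in\mathcal P$ satisfies $p=\lambda\Phi(p)$ with $\lambda=\lambda(\Phi(p))$.

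Suppose that $\lambda<1$. Then $\prod_k(1-p_k)=\alpha_\beta$, and Lemma 2 applies. Let $S$ be the random set of users on channel $m$ under $w$. Then
$$0<\sum_kc_kp_k=\lambda\,\mathbb E\Big[\mathbf 1\{|S|\le\beta\}\sum_{k\in S}\frac{\alpha_\beta c_k}{Q_k(|S|)}\Big]\le\lambda\sum_kc_kp_k,$$
a contradiction. Hence $p=\Phi(p)$.

Set $p_{km}=p_k$, and do the same on every channel. Since $p_{km}\le\Pr_w(a^k=m)$, we have $\sum_mp_{km}\le1$. Since $s_p(k,m,n)=p_kQ_k(n)$, the equation $p=\Phi(p)$ gives (2). ∎

### C. Limits on every algorithm

In this subsection the users may have labels, know $K$, and observe all past actions and reward tables. As in [5], the adversary responds to the distribution of the next actions. The first lemma is the rectangle property of communication protocols.

**Lemma 4.** Conditionally on $a_1,\dots,a_{t-1}$, the law of $a_t$ is a product distribution, and the adversary can compute it.

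*Proof.* Fix a history of actions with positive probability. It determines the tables and all observations before time $t$. Let $\Omega_k$ be the set of values of user $k$'s randomness for which its policy, given these observations, produces its part of the history. By induction on time, the history occurs exactly when each user's randomness lies in its set $\Omega_k$. Conditioning on this product event preserves independence. Each $a^k_t$ is then a known function of user $k$'s randomness alone. ∎

**Lemma 5.** Let $w$ be a distribution on $\mathcal A$, and let $I_0\subseteq I$ be a set on which $y_w>0$. Suppose that for every product distribution $p$, some triple in $I_0$ satisfies $s_p\le\alpha y_w$. Then $\alpha^*\le\alpha$.

*Proof.* Let $c=\min_{I_0}y_w$. At time $t$, the adversary finds such a triple $(k,m,n)$ for the distribution in Lemma 4. It sets $g^k_t(m,n')=c/y_w(k,m,n)$ for $n'\le n$, and sets all other entries to zero. This is a valid table.

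The users' conditional expected reward is at most $\alpha c$, while $\sum_aw(a)G_t(a)\ge c$. Since $w$ is fixed, $W^*(T)\ge cT$. Also $W(T)\le\alpha cT$, so no fraction above $\alpha$ is achievable. ∎

There are two obstructions. In the first, many users each need the same channel alone. In the second, one user needs an empty channel, and each channel it could use is wanted by a group of $\beta$ users who tolerate one another.

**Lemma 6.** (a) $\alpha^*\le(1-1/K)^{K-1}$.

(b) If $J=\min\{M,\lfloor(K-1)/\beta\rfloor\}\ge2$, then $\alpha^*\le\rho_\beta J/(J-1)$.

*Proof.* (a) Let $w$ put a uniformly random user on channel 1 and keep the others silent. Let $I_0=\{(k,1,1):k\in[K]\}$, on which $y_w=1/K$. For every product distribution $p$,
$$\prod_ks_p(k,1,1)=\prod_kp_{k1}(1-p_{k1})^{K-1}\le\Big(\tfrac1K\big(1-\tfrac1K\big)^{K-1}\Big)^K.$$
The smallest factor on the left meets the condition of Lemma 5.

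(b) Choose disjoint groups $C_1,\dots,C_J\subseteq[K-1]$ of $\beta$ users each. Under $w$, user $K$ is alone on a uniformly random channel in $[J]$. Every other channel $m\in[J]$ is occupied by $C_m$, and the remaining users are silent. Let $I_0$ consist of the following triples, for $m\in[J]$:

- $(K,m,1)$, where $y_w=1/J$;
- $(k,m,\beta)$ with $k\in C_m$, where $y_w=(J-1)/J$.

Given $p$, choose $m\in[J]$ with $p_{Km}\le1/J$. If some $k\in C_m$ has $p_{km}\le\rho_\beta$, then $s_p(k,m,\beta)\le\rho_\beta$. Otherwise,
$$s_p(K,m,1)\le(1-\rho_\beta)^\beta/J=\rho_\beta/J.$$
In both cases the condition of Lemma 5 holds with $\alpha=\rho_\beta J/(J-1)$. ∎

### D. Main Result

**Theorem 2.** (a) For all $K\ge2$ and $M\ge1$,
$$\alpha^*(K,M,1)=(1-1/K)^{K-1}.$$

(b) For every $\beta\ge1$,
$$\inf_{K,M}\alpha^*(K,M,\beta)=\lim_{K,M\to\infty}\alpha^*(K,M,\beta)=\min\{1/e,\rho_\beta\},$$
where $K$ and $M$ may grow at any relative rate.

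Algorithm 1 attains the fractions in (a) and (b) for all $K$ and $M$, with the additive term of Theorem 1.

*Proof.* Theorem 1 with Lemmas 1 and 3 gives achievability. Lemma 6(a) completes part (a). As $K,M\to\infty$, the two bounds in Lemma 6 tend to $1/e$ and $\rho_\beta$, which completes part (b). ∎

The adversary of Lemma 5 rewards one user at a time. The next result shows that the factor $1/e$ also arises when the benchmark is close to its maximum value $KT$.

**Theorem 3.** Let $\beta\le2$ and $K\le M$. The minimax pseudo-regret $R^*(T)$ satisfies
$$\big((1-1/e)K-2\sqrt K\big)T\le R^*(T)\le(1-1/e)KT+o(T).$$

*Proof.* The upper bound follows from Theorem 2 and $W^*(T)\le KT$.

For the lower bound, let $\epsilon=K^{-1/2}$, and let $p$ be the distribution in Lemma 4. The adversary sets $g^k_t(m,1)=1$ if $m\le K$ and $p_{km}\le\epsilon$. All other entries are zero. Each user is denied at most $\sqrt K$ of the first $K$ channels. A uniformly random matching to these channels therefore earns at least $K-\sqrt K$ on average, so $W^*(T)\ge(K-\sqrt K)T$.

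On a channel $m\le K$, let $x$ be the sum of those $p_{km}$ that are at most $\epsilon$. The expected reward on this channel is at most
$$\sum_{k:\ p_{km}\le\epsilon}p_{km}e^{-(x-p_{km})}\le xe^{-x}e^\epsilon\le e^{\epsilon-1}\le1/e+\epsilon.$$
Hence $W(T)\le(K/e+\sqrt K)T$. ∎

## IV. Users That Must Transmit

We now remove the silent action, as in [1], from both the users and the benchmark. Let $M\ge2$, and write $\alpha^+(K,M,\beta)$ for the resulting competitive ratio.

### A. Algorithm

During labeling and broadcasts, users transmit on channel 2 in place of staying silent. This does not affect collisions on channel 1. The weights $q_j$ still range over all of $\mathcal A$. Theorem 1 then holds with the same proof, provided that the covers never use the silent action.

### B. Analysis

**Lemma 7.** (a) Every $w$ on $\mathcal A$ has an $\alpha_\beta(1-1/M)^{K-1}$-cover without silence.

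(b) If $\beta=1$ and $M\ge2K$, every $w$ has a $(1-1/K)^{K-1}$-cover without silence.

*Proof.* (a) Take the cover of Lemma 3, and send each silent user to an independent uniform channel. All these users avoid a given channel with probability at least $(1-1/M)^{K-1}$ whenever some user is already on it. Thus each $s_p(k,m,n)$ retains at least this fraction of its value.

(b) The matrix $x_{km}=y_w(k,m,1)$ has row and column sums at most 1. Increase it to a maximal matrix with this property. Every row now sums to 1: otherwise some column would also sum to less than 1, and the entry they share could be increased.

Let $d_m=(1-\sum_kx_{km})/K$, so that $\sum_md_m=(M-K)/K\ge1$. For $\xi\in[0,1]^K$, set $x'_{km}=x_{km}+\xi_kd_m$. The columns of $x'$ sum to at most 1. Applying (4) to each column gives continuous functions $p_{km}(\xi)$ with $x'_{km}/2\le p_{km}\le x'_{km}$.

Thus $\sum_mp_{km}$ is at most 1 when $\xi_k=0$ and at least 1 when $\xi_k=1$. By the Poincaré–Miranda theorem, some $\xi$ makes all $K$ sums equal to 1. The calculation in Lemma 1 gives $s_p(k,m,1)\ge(1-1/K)^{K-1}x'_{km}$, and $x'_{km}\ge y_w(k,m,1)$. ∎

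### C. Main Result

**Theorem 4.** (a) For all $K,M\ge2$ and $\beta\ge1$,
$$\alpha_\beta(1-1/M)^{K-1}\le\alpha^+(K,M,\beta)\le(1-1/M)^{K-1}.$$

(b) If $M\ge2K$, then $\alpha^+(K,M,1)=(1-1/K)^{K-1}$.

(c) If $K\to\infty$ and $M/K\to\infty$, then $\alpha^+(K,M,\beta)\to\alpha_\beta$.

*Proof.* All lower bounds follow from Theorem 1 and Lemma 7. For the upper bounds, Lemmas 4 and 5 hold with $[M]^K$ in place of $\mathcal A$.

For (a), let $w$ put user 1 on a uniformly random channel and all other users on a different channel. Then $y_w(1,m,1)=1/M$ for every $m$. Every row of $p$ sums to 1, so the AM–GM inequality gives
$$\prod_ms_p(1,m,1)=\prod_mp_{1m}\cdot\prod_{k\ne1}\prod_m(1-p_{km})\le\Big(\tfrac1M\big(1-\tfrac1M\big)^{K-1}\Big)^M.$$
Now apply Lemma 5 with $I_0=\{(1,m,1):m\in[M]\}$.

For (b) and (c), repeat the proof of Lemma 6 with the silent users of $w$ moved to channel $M$, and with $J=\min\{M-1,\lfloor(K-1)/\beta\rfloor\}$. ∎

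**Remark 1.** At the largest load allowed in [1], namely $K=\beta M$, the upper bound in Theorem 4(a) tends to $e^{-\beta}$ as $M\to\infty$. With silence, the ratio is of order $(\ln\beta)/\beta$. The option not to transmit is therefore worth a factor exponential in $\beta$.

## V. Conclusions

We studied user-dependent, load-dependent rewards chosen by a non-oblivious adversary, for any number of users and channels. The competitive ratio is $(1-1/K)^{K-1}$ when collisions give zero reward. When collisions of up to $\beta$ users may be rewarded, its worst-case and limiting value is $\min\{1/e,\rho_\beta\}$.

For $\beta\ge2$, the exact ratio at finite $K$ and $M$ remains open. So does the exact ratio without silence outside the cases of Theorem 4(b) and (c). We do not claim that the additive term $\tilde O(T^{2/3})$ is optimal, and Algorithm 1 as written maintains $(M+1)^K$ weights.

## References

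[1] M. Bande and V. V. Veeravalli, "Multi-user multi-armed bandits for uncoordinated spectrum access," arXiv:1807.00867, 2018.

[2] A. Magesh and V. V. Veeravalli, "Decentralized heterogeneous multi-player multi-armed bandits with non-zero rewards on collisions," *IEEE Trans. Inf. Theory*, 2022.

[3] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.*, 2024.

[4] P. Alatur, K. Y. Levy and A. Krause, "Multi-player bandits: The adversarial case," *J. Mach. Learn. Res.*, 2020.

[5] S. Bubeck, Y. Li, Y. Peres and M. Sellke, "Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without," in *Proc. COLT*, 2020.

[6] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[7] J. L. Massey and P. Mathys, "The collision channel without feedback," *IEEE Trans. Inf. Theory*, 1985.

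[8] N. Basilico, A. Celli, G. De Nittis and N. Gatti, "Team-maxmin equilibrium: Efficiency bounds and algorithms," in *Proc. AAAI*, 2017.

[9] E. Orzech and M. Rinard, "Correlated vs. uncorrelated randomness in adversarial congestion team games," arXiv:2308.08047, 2023.

[10] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[11] S. M. Kakade, A. T. Kalai and K. Ligett, "Playing games with approximation algorithms," *SIAM J. Comput.*, 2009.

[12] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[13] J. Rosenski, O. Shamir and L. Szlak, "Multi-player bandits: A musical chairs approach," in *Proc. ICML*, 2016.

[14] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[15] S. Arroues-Paykin, E. Boursier and V. Perchet, "Approximating optimal policies in heterogeneous asynchronous multi-player bandits," arXiv:2610.18514, 2026.

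## VI. Appendix

We prove Lemma 2. Let $H_n=-\ln(1-\rho_n)$ and $L_n=nH_n=-\ln\rho_n$. As $n$ grows, $\rho_n$ and $H_n$ decrease and $L_n$ increases. We use the values
$$\rho_2>1/e,\qquad0.3176<\rho_3<0.3177,\qquad1.1467<L_3<1.147,\qquad0.275<\rho_4<0.276,\qquad H_4<0.323.$$
In particular, $\alpha_\beta=1/e$ for $\beta\le2$ and $\alpha_\beta=\rho_\beta$ for $\beta\ge3$. We also use
$$1\le\frac{\sinh x}x\le e^{x^2/6}, \tag{5}$$
which follows by comparing power series.

### A. The weights

Write $p_k=1-e^{-h_k}$, $z_k=e^{h_k}-1$ and $L=\sum_kh_k$. We take
$$c_k=e^{\theta h_k},\qquad\theta=\begin{cases}0.5,&\beta\le2,\\0.52,&\beta\ge3.\end{cases}$$
By (5), $c_kp_k\ge2\sinh(h_k/2)\ge h_k$.

Fix $S$ with $|S|=n\le\beta$, and write $Q_k=Q_k(n)$. Let $e_i$ denote the $i$-th elementary symmetric polynomial, and let $E_k=\sum_{i=0}^{n-1}e_i\big((z_j)_{j\ne k}\big)$. Then $Q_k=e^{h_k-L}E_k$. Define
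$$\Delta(h)=\sum_jc_jp_j-\sum_{k\in S}\frac{e^{-L}c_k}{Q_k}=\sum_jc_jp_j-\sum_{k\in S}\frac{e^{-(1-\theta)h_k}}{E_k}. \tag{6}$$
We must show that $\Delta(h)\ge0$ when $L=-\ln\alpha_\beta$.

In the last expression of (6), the first sum is non-decreasing in every $h_j$ and the second is non-increasing. By scaling $h$ down, it suffices to prove $\Delta\ge0$ at any one value $L\le-\ln\alpha_\beta$. This value may depend on $n$.

### B. Sets of one or two users

For $n=1$, take $L=1$. The first sum in (6) is at least 1, and the second is at most 1.

For $n=2$, let $S=\{1,2\}$ and $A_k=e^{h_k/2}E_k$. We claim that
$$1/A_1+1/A_2\le1\qquad\text{whenever }L\ge1. \tag{7}$$
By monotonicity we may assume $L=1$. For $h\in[0,1]$, let $u(h)=e^{h/2}(2-h)-1$ and $v(h)=e^h-h$, so that $u\le1\le v$. Since $z_j\ge h_j$, we have $E_1\ge(2-h_1)+(v(h_2)-1)$. Therefore
$$A_1-1\ge u(h_1)+v(h_2)-1\ge u(h_1)v(h_2),$$
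and likewise $A_2-1\ge u(h_2)v(h_1)$.

Put $d=h^2/4+h^3/8\le3/8$. Truncating the exponential series gives $u(h)\ge1-d>0$ and $v(h)\ge1+h^2/2+h^3/6\ge1+8d/5$. Hence $u(h)v(h)\ge1+d(3-8d)/5\ge1$. It follows that $(A_1-1)(A_2-1)\ge1$, which is (7).

If $\theta=0.5$, then (7) gives $\Delta\ge0$ at $L=1$. If $\theta=0.52$, take $L=1.1<L_3$. Then (7) gives $\Delta\ge1.1-e^{0.022}>0$.

### C. Larger sets

For $n\ge3$, take $L=L_n$, and write $\rho=\rho_n$ and $H=H_n$. Let
$$r=\sum_{j\notin S}h_j,\qquad\sigma=\sum_{k\in S}h_k=L-r.$$
For $t\ge-0.48$ we have
$$e^{\theta t}(1-e^{-t})=2e^{0.02t}\sinh(t/2)\ge t.$$
For $t\ge0$ this uses the lower bound in (5). For $t<0$ it uses the upper bound, together with $0.02t+t^2/24\le0$. Since $H<0.39$, we may take $t=h_k-H$ and obtain
$$c_k(p_k-\rho)\ge(1-\rho)^{0.48}(h_k-H).$$
Sum this over $k\in S$, noting that $\sum_{k\in S}(h_k-H)=-r$. With $c_jp_j\ge h_j$ for $j\notin S$, we get
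$$\Delta\ge\rho(\kappa_nr-C),\qquad\text{where}\quad\kappa_n=\frac{1-(1-\rho)^{0.48}}\rho,\quad C=\sum_{k\in S}c_k\frac{1-Q_k}{Q_k}.$$
The binomial series for $\kappa_n$ has positive terms, so $\kappa_n\ge0.48+0.1248\rho+0.063\rho^2$. Thus
$$\kappa_3>0.52,\qquad\kappa_4>0.51,\qquad\kappa_n>0.48\ \text{ for all }n.$$
It remains to show that $C\le\kappa_nr$.

User $j$'s transmission indicator has the law of $\min\{1,\mathrm{Poisson}(h_j)\}$. Let $Y_k$ count the transmitting users in $S\setminus\{k\}$, and let $P\sim\mathrm{Poisson}(r)$ be independent of it. Then
$$1-Q_k\le\Pr(Y_k+P\ge n)\le\Pr(\mathrm{Poisson}(L)\ge n). \tag{8}$$

#### 1) Four or more users

Here $L\le0.323n$. Let $\ell_n=(0.323n)^{n-1}/(n-1)!$. Then $\ell_4<0.36$ and $\ell_{n+1}/\ell_n=0.323(1+1/n)^n<0.88$. Bounding the Poisson tail in (8) by a geometric series gives
$$1-Q_k\le\rho\,\frac{L^n}{n!}\,\frac1{1-L/n}\le0.276\cdot\frac{0.323}{0.677}\,\ell_n<0.05.$$

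We also need a bound proportional to $r$. We have
$$\mathbf 1\{Y_k+P\ge n\}\le\binom{Y_k+P}n=\sum_{i=1}^n\binom Pi\binom{Y_k}{n-i},$$
where the term $i=0$ vanishes because $Y_k\le n-1$. Taking expectations, and using $p_j\le h_j$ and Maclaurin's inequality, gives
$$1-Q_k\le\sum_{i=1}^n\frac{r^i}{i!}\binom{n-1}{i-1}\Big(\frac{\sigma-h_k}{n-1}\Big)^{n-i}\le\frac{r(L-h_k)^{n-1}}{(n-1)\,(n-1)!}.$$
The last step uses $i!\,(n-1)^{n-i}\ge(n-1)\,(n-1)!$ for $1\le i\le n$, and the binomial theorem.

Since $\theta L\le n-1$, we have $c_k(L-h_k)^{n-1}\le L^{n-1}$. Hence
$$C\le\frac n{n-1}\cdot\frac{\ell_n}{0.95}\,r.$$
This is at most $0.506r$ for $n=4$ and at most $0.45r$ for $n\ge5$. In both cases $C\le\kappa_nr$.

#### 2) Three users

By (8), $Q_k\ge\rho(1+L+L^2/2)>0.89$. Write $S=\{i,j,k\}$. Separating the cases $P=1$, $P=2$ and $P\ge3$ in (8) gives
$$e^r(1-Q_k)\le r\,p_ip_j+\frac{r^2}2\big(1-e^{h_k-\sigma}\big)+\frac{r^3}{6(1-r/4)}. \tag{9}$$
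We multiply (9) by $c_k$, sum over $k\in S$, and bound the three terms in turn.

*First term.* Let $\bar p=1-e^{-\sigma/3}\le\rho$. By concavity, the average of the $p_k$ over $S$ is at most $\bar p$. We have $c_k=(1+z_k)^\theta\le1+\theta e^{h_k}p_k$, and $\sum_{k\in S}e^{h_k}\le2+e^\sigma\le2+1/\rho$. Maclaurin's inequality then gives
$$\sum_{k\in S}c_kp_ip_j\le3\bar p^2+\theta\bar p^3(2+1/\rho)\le3.851\,\bar p^2.$$
As a function of $\sigma\in[0,L]$, $\bar p^2$ is convex, because $e^{-\sigma/3}>1/2$ there. Thus $\bar p^2\le\rho^2\sigma/L$, and the sum is at most $0.34\sigma$.

*Second term.* The function $h\mapsto e^{\theta h}(1-e^{h-\sigma})$ is concave on $[0,\sigma]$, because $\theta^2<(1+\theta)^2\rho\le(1+\theta)^2e^{h-\sigma}$. With $x=\sigma/3$, Jensen's inequality and (5) give
$$\sum_{k\in S}c_k\big(1-e^{h_k-\sigma}\big)\le6e^{-0.48x}\sinh x\le6x=2\sigma.$$

*Third term.* We have
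$$\sum_{k\in S}c_k\le2+e^{\theta(L-r)}\le4.21(1-r/4).$$
The second inequality holds at $r=0$ and at $r=L$, and hence in between by convexity.

Combining these bounds and using $\sigma\le1.147-r$, we obtain
$$0.89\,e^rC\le r\big(0.34\sigma+r\sigma+0.71r^2\big)\le r\big(0.39+0.81r-0.29r^2\big).$$
Finally,
$$0.46\big(1+r+r^2/2\big)-\big(0.39+0.81r-0.29r^2\big)=0.07-0.35r+0.52r^2>0,$$
since the discriminant $0.1225-0.1456$ is negative. Therefore $C\le(0.46/0.89)\,r\le0.52r\le\kappa_3r$. This completes the proof of Lemma 2. ∎
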